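# Convex, quasiconvex and efficient selections along segments in set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a cone-convex or cone-quasiconvex set-valued map on a segment has a selection of the same kind, and whether a convex selection can consist of efficient points. For maps with nonempty compact values we obtain three answers. A cone-convex map has a cone-convex selection, for every closed convex cone in a Hausdorff locally convex space. Among closed, pointed, solid convex cones in $\mathbb R^n$, the quasiconvex analogue holds exactly for the simplicial cones with $n\le3$. Finally, every $\mathbb R^n_+$-convex map has a componentwise convex selection all of whose values are efficient if and only if $n\le 3$. On two-dimensional domains an $\mathbb R^2_+$-convex map may have no quasiconvex selection at all.

**Keywords** Cone-convex set-valued maps · Cone-quasiconvexity · Selections · Efficient points · Parametric multicriteria optimization

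**Mathematics Subject Classification:** 90C29 · 26E25 · 26B25 · 54C65

## 1 Introduction

Selections along line segments allow arguments from multicriteria optimization to be applied to set-valued objectives. Popovici (2007, Corollaries 2.1 and 3.1) observed that a map $F$ is cone-convex, cone-quasiconvex or explicitly cone-quasiconvex as soon as any two points of its graph are joined by a selection with the corresponding property. His results on Pareto reducibility and contractibility assume that suitable selections exist.

Here we study the converse question: does the convexity of $F$ produce such selections? If $C$ is the ordering cone, the chord between two points of the graph of a $C$-convex map is a selection of $F+C$. A selection of $F$ is harder to find, because $F(x)$ may contain nothing but the efficient points of $F(x)+C$. One must then stay on a moving efficient frontier while keeping every criterion convex. In $\mathbb R^3$ this frontier need not even be closed (Arrow et al. 1953).

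The closest result known to us is due to Wąsowicz (1995). It gives affine selections of compact-valued maps with convex graph on an interval, which is the case $C=\{0\}$; see also Smajdor and Smajdor (1996). Motyl (2014) studies order-convex selections in Banach lattices under a different hypothesis, called upper separation. In social choice, Myerson (1981) studies the concavity of utilitarian and egalitarian rules. In our setting the egalitarian rule slides the chord down in a fixed positive direction. This gives a convex curve of *weakly* efficient points of $F(x)+\mathbb R^n_+$, but these points need not be efficient or belong to $F(x)$. To our knowledge, neither the converse question nor the existence of efficient convex selections has been considered before.

In Sect. 2 we extend the theorem of Wąsowicz to all closed convex cones and show that the domain must be one-dimensional. In Sect. 3 we determine the closed, pointed, solid convex cones of $\mathbb R^n$ for which the quasiconvex analogue holds. Section 4 contains the main result (Theorem 4.1): a compact-valued $\mathbb R^n_+$-convex map on a segment has an efficient convex selection when $n\le3$. An explicit example shows that this fails for every $n\ge 4$.

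## 2 Cone-convex selections

Let $S$ be a nonempty convex subset of a real linear space, and let $Y$ be a real linear space with a convex cone $C\ni0$. We write $y\le_C y'$ for $y'-y\in C$. A map $F:S\to2^Y$ is called:

- *$C$-convex* (Borwein 1977), if $\operatorname{epi}_CF:=\{(x,y)\mid y\in F(x)+C\}$ is convex;
- *$C$-quasiconvex* (Kuroiwa 1996), if for all $x,x'\in S$ and $t\in[0,1]$
$$(F(x)+C)\cap(F(x')+C)\subset F((1-t)x+tx')+C.$$

Functions are identified with singleton-valued maps. A *selection* of $F$ is a function $\varphi$ with $\varphi(x)\in F(x)$ for all $x$. We denote the graph of $F$ by $\operatorname{gr}F$ and put $\ell_{x,x'}(t):=(1-t)x+tx'$ for $t\in[0,1]$.

In $\mathbb R^n$, the relations $\le$, $<$ and the maximum $\vee$ are componentwise, $e^1,\dots,e^n$ is the canonical basis, $e:=(1,\dots,1)$, and $\|\cdot\|$ is the maximum norm. A function is $\mathbb R^n_+$-convex (or $\mathbb R^n_+$-quasiconvex) exactly when its components are convex (or quasiconvex).

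We first treat finitely many arguments, by a best-reply construction of the kind used in game theory.

**Lemma 2.1** *Let $J\subset\mathbb R$ be an interval, let $F:J\to2^{\mathbb R^n}$ be $\mathbb R^n_+$-convex with nonempty compact values, and let $t_0<\dots<t_N$ belong to $J$. Then there are points $w^j\in F(t_j)$ whose piecewise affine interpolant is componentwise convex.*

*Proof* Fix $w^0\in F(t_0)$ and $w^N\in F(t_N)$. For $0<j<N$, let $K_j:=\operatorname{conv}F(t_j)$ and write $t_j=\mu_jt_{j-1}+(1-\mu_j)t_{j+1}$. For $w=(w^1,\dots,w^{N-1})\in\prod_j K_j$ put
$$m^j(w):=\mu_jw^{j-1}+(1-\mu_j)w^{j+1}.$$
Since the epigraph is convex, $F(t_j)+\mathbb R^n_+$ contains both $K_j$ and $m^j(w)$.

Given $\varepsilon>0$, let $r^j(w)$ minimize over $K_j$ the function
$$y\mapsto\sum_{i=1}^n\big(\max\{0,\,y_i-m^j_i(w)\}+\varepsilon\exp y_i\big).$$
This function is strictly convex in $y$ and continuous in $(y,w)$, so $r^j$ is well defined and continuous. It is also strictly increasing in each $y_i$. Since some point of $F(t_j)\subset K_j$ lies below $r^j(w)$, we get $r^j(w)\in F(t_j)$. Comparison with a point of $F(t_j)$ below $m^j(w)$ gives
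$$r^j(w)\le m^j(w)+\varepsilon Me,$$
where $M$ bounds $\sum_i\exp y_i$ on $\bigcup_jK_j$.

By Brouwer's theorem, $(r^1,\dots,r^{N-1})$ has a fixed point. Letting $\varepsilon\to0$ and using the compactness of the sets $F(t_j)$, we obtain $w^j\in F(t_j)$ with $w^j\le m^j(w)$ for $0<j<N$. These inequalities say that the slopes of the interpolant are nondecreasing. □

**Theorem 2.1** *Let $C$ be a closed convex cone in a Hausdorff locally convex space $Y$, and let $J\subset\mathbb R$ be an interval. Every $C$-convex map $F:J\to2^Y$ with nonempty compact values has a $C$-convex selection.*

*Proof* Let $C^+$ be the set of continuous linear functionals that are nonnegative on $C$. By the bipolar theorem, a selection $\varphi$ is $C$-convex if and only if
$$(u-s)\,\lambda(\varphi(t))\le(u-t)\,\lambda(\varphi(s))+(t-s)\,\lambda(\varphi(u))$$
for all $\lambda\in C^+$ and all $s<t<u$ in $J$. Each of these conditions defines a closed subset of the compact space $\prod_{t\in J}F(t)$. It therefore suffices to satisfy finitely many of them.

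Suppose they involve the functionals $\lambda_1,\dots,\lambda_n$ and the arguments $t_0<\dots<t_N$. With $\Lambda:=(\lambda_1,\dots,\lambda_n)$, the map $t\mapsto\Lambda(F(t))$ satisfies the hypotheses of Lemma 2.1. Choose $\varphi(t_j)\in F(t_j)$ with $\Lambda(\varphi(t_j))=w^j$, and choose the other values of the selection arbitrarily. □

For compact-valued maps, this turns the convex part of Popovici's sufficient condition into a characterization.

**Corollary 2.1** *Let $Y$ and $C$ be as in Theorem 2.1, and let $F:S\to2^Y$ have compact values. The following are equivalent:*

1° *$F$ is $C$-convex.*

2° *For all $(x,v),(x',v')\in\operatorname{gr}F$, the map $F\circ\ell_{x,x'}$ has a $C$-convex selection $\varphi$ with $\varphi(0)=v$ and $\varphi(1)=v'$.*

*Proof* Under 1°, the map $F\circ\ell_{x,x'}$ has nonempty values. It remains $C$-convex when its values at $0$ and $1$ are replaced by $\{v\}$ and $\{v'\}$, so Theorem 2.1 applies. Under 2°, we have $(1-t)v+tv'\in\varphi(t)+C\subset F(\ell_{x,x'}(t))+C$, which gives 1°. □

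*Remark 2.1* Convex functions on $[0,1]$ are upper semicontinuous and explicitly quasiconvex. Hence every compact-valued $\mathbb R^n_+$-convex map satisfies the selection hypotheses of Theorem 4.1 and Corollary 4.1 in Popovici (2007).

The next example shows that intervals cannot be replaced by planar domains. It adapts the classical example of a tetrahedron over a square with no affine selection (see Wąsowicz 2016).

*Example 2.1* For $x\in[-1,1]^2$ let
$$F(x):=\{y\in\mathbb R^2\mid y_1\ge|x_1|,\ y_2\ge|x_2|,\ y_1+y_2=\max\{1,|x_1|+|x_2|\}\}.$$
The values are nonempty and compact. The epigraph is described by $y_1\ge|x_1|$, $y_2\ge|x_2|$ and $y_1+y_2\ge1$, so $F$ is $\mathbb R^2_+$-convex. Every selection satisfies $\varphi_1(0,\pm1)=0$ and $\varphi_2(\pm1,0)=0$. A quasiconvex selection would thus have $\varphi(0,0)\le(0,0)$, which is impossible.

## 3 Cone-quasiconvex selections

In this section $C\subset\mathbb R^n$ is a closed, pointed, solid convex cone. It is *simplicial* if it is generated by a basis of $\mathbb R^n$. By Yudin's theorem, this holds if and only if every two points have a least upper bound with respect to $\le_C$ (see Aliprantis and Tourky 2007). Following Popovici (2007), a map $F$ is *explicitly $C$-quasiconvex* if, for all $x,x'\in S$ and $t\in\,]0,1[$,
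$$(F(x)+C)\cap(F(x')+\operatorname{int}C)\subset F((1-t)x+tx')+\operatorname{int}C.$$

The counterpart of Lemma 2.1 is combinatorial.

**Lemma 3.1** *Let $n\le3$ and let $A_0,\dots,A_N\subset\mathbb R^n$ be compact, with $N\ge1$. Suppose that whenever $i<j<k$, $a\in A_i$ and $b\in A_k$, some $c\in A_j$ satisfies $c\le a\vee b$. Then any $w^0\in A_0$ and $w^N\in A_N$ can be completed by points $w^j\in A_j$ such that*
$$w^j\le w^i\vee w^k\quad\text{for all } i<j<k.\tag{1}$$

*Proof* We use induction on $N$, the case $N=1$ being trivial. Since $n\le 3$, one of the sets $\{l\mid w^0_l<w^N_l\}$ and $\{l\mid w^N_l<w^0_l\}$ has at most one element. Reversing the order of the sets $A_j$ if necessary, we find an index $p$ such that $w^0_l\ge w^N_l$ for all $l\ne p$.

Let $w^1$ minimize the $p$th coordinate on the nonempty compact set
$$B:=\{c\in A_1\mid c\le w^0\vee w^N\}.$$
The induction hypothesis, applied to $w^1$ and $w^N$, gives $w^2,\dots,w^{N-1}$ satisfying (1) for $i\ge1$. In particular, $w^k\le w^1\vee w^N\le w^0\vee w^N$ for $k\ge2$.

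Fix $k\ge2$ and choose $c\in A_1$ with $c\le w^0\vee w^k$. Then $c\in B$, so $w^1_p\le c_p$. Moreover, $w^1_l\le w^0_l$ for $l\neq p$. Thus $w^1\le w^0\vee w^k$. For $1<j<k$ it follows that $w^j\le w^1\vee w^k\le w^0\vee w^k$. □

With four criteria one can encode the game of matching pennies, and even explicit quasiconvexity does not help.

*Example 3.1* Let $C=\mathbb R^4_+$ and
$$A_0:=\{(0,0,9,9)\},\quad A_1:=\{a,a'\},\quad A_2:=\{b,b'\},\quad A_3:=\{(9,9,0,0)\},$$
where
$$a:=(1,3,4,2),\quad a':=(3,1,2,4),\quad b:=(2,4,1,3),\quad b':=(4,2,3,1).$$
For $w^j\in A_j$, the inequality $w^1\le w^0\vee w^2$ holds exactly when $(w^1,w^2)$ is $(a,b)$ or $(a',b')$. The inequality $w^2\le w^1\vee w^3$ holds exactly when this pair is $(a,b')$ or $(a',b)$. Hence (1) has no solution. On the other hand, inspection shows that
$$(p\vee q)-e\in A_j+C\quad\text{for } p\in A_i,\ q\in A_k,\ i<j<k.\tag{2}$$

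For $t\in[0,3]$ put
$$G(t):=\bigcup_{i\le t}\Big(A_i-\frac{t-i}2e+C\Big),\qquad H(t):=\bigcup_{k\ge t}\Big(A_k-\frac{k-t}2e+C\Big).$$
The set $G(t)\cap H(t)$ is a nonempty finite union of translates of $C$. Let $F(t)$ be the finite set of its minimal points, so that $F(t)+C=G(t)\cap H(t)$. By (2), $F(j)=A_j$ for $j=0,1,2,3$. Thus $F$ has no $C$-quasiconvex selection.

If $s<t<u$, then $G(s)\subset G(t)+\frac{t-s}2e$ and $H(u)\subset H(t)+\frac{u-t}2e$. Therefore
$$(F(s)+C)\cap(F(u)+C)\subset F(t)+\operatorname{int}C,$$
and $F$ is both $C$-quasiconvex and explicitly $C$-quasiconvex. Appending zero coordinates gives such a map for every $n\ge4$.

We can now describe the cones for which quasiconvex selections always exist.

**Theorem 3.1** *For a closed, pointed, solid convex cone $C\subset\mathbb R^n$, the following are equivalent:*

1° *Every $C$-quasiconvex map $F:[0,1]\to2^{\mathbb R^n}$ with nonempty compact values has a $C$-quasiconvex selection with arbitrarily prescribed end values $v\in F(0)$ and $v'\in F(1)$.*

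2° *Every such map has a $C$-quasiconvex selection.*

3° *$C$ is simplicial and $n\le3$.*

*Proof* Clearly 1° implies 2°.

3° ⟹ 1°. After a linear change of coordinates, $C=\mathbb R^n_+$. The selections with end values $v,v'$ form a compact space in the product topology. The conditions $\varphi(t)\le\varphi(s)\vee\varphi(u)$, for $s<t<u$, define closed subsets of this space. By Lemma 3.1 these subsets have the finite intersection property, so they have a common element.

2° ⟹ 3°. In view of Example 3.1, rescaled to $[0,1]$, it suffices to prove that $C$ is simplicial. Otherwise there are $v,v'$ such that the nonempty closed set $V:=(v+C)\cap(v'+C)$ has no least element. Choose $y^0\in V$, a linear functional $\lambda$ that is positive on $C\setminus\{0\}$, and a number $R>\lambda(y^0)$. The set
$$K:=\{y\in V\mid\lambda(y)\le R\}\cup\{y\in v+C\mid\lambda(y)=R\}$$
is compact. If $y\in V$ and $\lambda(y)>R$, then the segment from $v$ to $y$ meets $K$. Hence $V\subset K+C$.

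It follows that the map given by $F(0):=\{v\}$, $F(1):=\{v'\}$ and $F(t):=K$ for $0<t<1$ is $C$-quasiconvex. If $\varphi$ were a $C$-quasiconvex selection, then $\varphi(1/2)\in K$ would be a lower bound of $V$. But no point of $V$ is a lower bound of $V$, and no point with $\lambda(y)=R$ lies below $y^0$. □

*Remark 3.1* Explicitly quasiconvex selections can fail to exist already for $n=2$. The constant map $F(t):=\{e^1,e^2\}$ is explicitly $\mathbb R^2_+$-quasiconvex. An explicitly quasiconvex selection joining $e^1$ to $e^2$ would satisfy $\varphi(1/2)<e$, which is impossible.

## 4 Efficient selections

From now on $C=\mathbb R^n_+$. The set of efficient points of $Z\subset\mathbb R^n$ is
$$\operatorname{Min}Z:=\{z\in Z\mid Z\cap(z-C)=\{z\}\}.$$
If $Z$ is compact, then $\operatorname{Min}Z+C=Z+C$. So if $F$ is $C$-convex on an interval with nonempty compact values, Theorem 2.1 gives a convex selection of $t\mapsto\operatorname{cl}\operatorname{Min}F(t)$, for every $n$. Our main result removes the closure when $n\le3$.

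**Theorem 4.1** *Let $n\le3$, let $F:[0,1]\to2^{\mathbb R^n}$ be $\mathbb R^n_+$-convex with nonempty compact values, and let $v\in F(0)$, $v'\in F(1)$. Then there is a componentwise convex function $\psi:[0,1]\to\mathbb R^n$ such that $\psi(0)=v$, $\psi(1)=v'$ and*
$$\psi(t)\in\operatorname{Min}F(t)\quad\text{for all } t\in\,]0,1[.$$

Efficiency may be lost in a limit, so compactness alone will not prove this. We construct convex curves that bend only in coordinates in which their tangent line has nearly the most room for improvement. Their limit may be inefficient, but it can be lowered to the efficient frontier without losing convexity.

By appending zero coordinates we may assume that $n=3$. Let $E$ be the closure of $\operatorname{epi}_CF$, and put $E_t:=\{y\mid(t,y)\in E\}$. Then $E$ is convex and $E_t=E_t+C$. The functions $t\mapsto\min\{y_i\mid y\in F(t)\}$ are finite and convex on $[0,1]$, hence bounded below. Thus the sets $E_t$ have a common lower bound. Define
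$$b_i(t):=\min\{y_i\mid y\in E_t\},\qquad \rho(t,y):=\max\{r\in\mathbb R\mid y-re\in E_t\}.$$
Up to sign, $\rho$ is the usual nonlinear scalarization (see Göpfert et al. 2003).

The functions $b_i$ and $-\rho(\cdot,y)$ are finite, convex and lower semicontinuous on $[0,1]$, hence continuous. The function $\rho$ is jointly concave. Being $1$-Lipschitz in $y$, it is also jointly continuous. Note that $y\in E_t$ if and only if $\rho(t,y)\ge0$, and that $y_i-b_i(t)\ge\rho(t,y)$.

The analogue of $\rho$ defined by the closed sets $F(t)+C$ is finite and concave too, hence continuous on $]0,1[\,\times\mathbb R^3$. Consequently,
$$E_t=F(t)+C\quad\text{for } 0<t<1.\tag{3}$$

Let $\mathcal L$ be the open set of affine functions $L:[0,1]\to\mathbb R^3$ such that $\rho(t,L(t))>0$ for some $t$. For $L\in\mathcal L$ put
$$U_i(L):=\max\{r\ge0\mid L(t)-re^i\in E_t\text{ for some } t\in[0,1]\}>0,$$
$$\theta_i(L):=\max\Big\{0,\ \frac{2U_i(L)}{\max_lU_l(L)}-1\Big\}.$$
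For $L\notin\mathcal L$ put $\theta_i(L):=0$. On $\mathcal L$ we have
$$\max_i\theta_i(L)=1,\qquad \theta_j(L)>0\ \Longrightarrow\ U_i(L)<2U_j(L)\ \text{ for all } i.\tag{4}$$

**Lemma 4.1** *For every $\varepsilon\in\,]0,1]$ there is a $C^2$ function $\varphi:[0,1]\to\mathbb R^3$ with $\varphi(0)=v+\varepsilon e$, $\varphi(1)=v'+\varepsilon e$ and*
$$\varphi_i''(s)=\varepsilon^{-2}\,\theta_i(L_s)\,\max\big\{0,\min\{1,\ \rho(s,\varphi(s)),\ \varphi_i(s)-b_i(s)-\varepsilon\}\big\},\tag{5}$$
*where $L_s(t):=\varphi(s)+(t-s)\varphi'(s)$. It is componentwise convex and satisfies*
$$\varphi(s)\in E_s,\qquad\varphi_i(s)\ge b_i(s)+\varepsilon\quad\text{for all } s\text{ and } i.\tag{6}$$

*Proof* We first check that $U_i$ is continuous on $\mathcal L$. It is upper semicontinuous because $E$ is closed and $[0,1]$ is compact. For lower semicontinuity, let $U_i(L)$ be attained at $t_1$, and choose $t_2$ with $r:=\rho(t_2,L(t_2))>0$. For $0<\tau<1$ and $t:=(1-\tau)t_1+\tau t_2$, convexity gives
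$$L(t)-(1-\tau)U_i(L)e^i-\tau re\in E_t.$$
Thus $U_i(L')\ge(1-\tau)U_i(L)$ whenever $L'\in\mathcal L$ is uniformly within $\tau r$ of $L$.

The last factor in (5) vanishes when $\rho(s,\varphi(s))\le0$. Hence the right-hand side of (5) is a bounded continuous function of $(s,\varphi(s),\varphi'(s))$. The integral operator of the boundary value problem is therefore continuous on $C^1([0,1],\mathbb R^3)$ and has relatively compact range. Schauder's theorem gives a solution, and $\varphi_i''\ge0$.

Suppose that $s\mapsto\rho(s,\varphi(s))$ is negative somewhere. It is nonnegative at $0$ and $1$, so it is negative on an open interval at whose ends it vanishes. On this interval $\varphi$ is affine by (5), so the function is concave there, a contradiction. The same argument applies to $\varphi_i-b_i-\varepsilon$, since $\varphi_i''=0$ wherever this function is negative. □

Let $\varphi^k$ be given by Lemma 4.1 for a sequence $\varepsilon_k\downarrow0$, and let $L^k_s$ denote its tangent lines. These convex functions are uniformly bounded. On each compact subinterval of $]0,1[$ their derivatives are therefore uniformly bounded, and so are the integrals of $(\varphi^k_i)''$.

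Passing to a subsequence, we may assume that $\varphi^k$ converges locally uniformly on $]0,1[$ (Rockafellar 1970, Sect. 10). From now on $\varphi$ denotes this limit. It is componentwise convex, and
$$\varphi(t)\in E_t,\qquad\varphi(t)\le(1-t)v+tv'.\tag{7}$$
We will also use the relations
$$L^k_s\le\varphi^k,\qquad\frac{d}{ds}L^k_s(t)=(t-s)(\varphi^k)''(s).\tag{8}$$

For $I\subset\{1,2,3\}$ put $e^I:=\sum_{i\in I}e^i$. We call $I$ *slack* if $\varphi(t)-ce^I\in E_t$ for some $t\in\,]0,1[$ and some $c>0$. The following lemma is the key step.

**Lemma 4.2** *Let $I$ have one or two elements, and suppose that no set $I\cup\{j\}$ with $j\notin I$ is slack. Let $t_0\in\,]0,1[$, let $z\in E_{t_0}$ satisfy $z\le\varphi(t_0)$, and let $\eta>0$. Then, for all large $k$, every $s\in\,]0,1[$ such that*
$$L^k_s(t_0)_i\ge z_i+\eta\quad\text{for all } i\in I\tag{9}$$
*satisfies $\theta_j(L^k_s)=0$ for all $j\notin I$.*

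*Proof* Put $\alpha:=\eta/16$. For each $j\notin I$ we choose $z^j\in E_{t_0}$ with $\|z^j-z\|<\alpha$ such that, for all large $k$,
$$z^j_l<\varphi^k_l(t_0)\quad\text{if } l\notin I\cup\{j\}.\tag{10}$$
Since $n=3$, there is at most one such index $l$. If there is none, take $z^j:=z$. If $z_l=b_l(t_0)$, the same choice works by (6). Otherwise, move $z$ slightly towards a point of $E_{t_0}$ with smaller $l$th coordinate. Then $z^j_l<z_l\le\varphi_l(t_0)$, which gives (10).

For a given $k$, call $s$ *good* if
$$L^k_s(t_0)>z^j+8\alpha e^I-\alpha e^j\quad\text{for all } j\notin I.$$
The good points form an open set.

*Step 1: for large $k$, we have $\theta_j(L^k_s)=0$ for all good $s$ and all $j\notin I$.* Suppose that $s$ is good and $\theta_j(L)>0$, where $L:=L^k_s$ and $j\notin I$. Let $U:=U_j(L)$ be attained at $t_1$. Then
$$L(t_0)-8\alpha e^I+\alpha e^j\in E_{t_0},\qquad L(t_1)-Ue^j\in E_{t_1}.$$
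For $\tau\in[0,1]$ and $t:=\tau t_0+(1-\tau)t_1$ it follows that
$$L(t)-8\tau\alpha e^I-\big((1-\tau)U-\tau\alpha\big)e^j\in E_t.\tag{11}$$

The choice $\tau=U/(U+\alpha)$ cancels the last term. By (4), for $i\in I$ we obtain
$$2U>U_i(L)\ge\frac{8\alpha U}{U+\alpha},$$
so $U>3\alpha$. Now take $\tau=1/2$ in (11) and use $L\le\varphi^k$. This yields
$$\varphi^k(t)-\alpha e^{I\cup\{j\}}\in E_t\quad\text{for some } t\in[t_0/2,\,(1+t_0)/2].$$
If this occurred for infinitely many $k$, a passage to the limit along a subsequence would show that some $I\cup\{j\}$ is slack, contrary to the hypothesis.

*Step 2: for large $k$, every $s$ satisfying (9) is good.* Take $k$ so large that Step 1 and (10) apply and that $z^j_j-\alpha<\varphi^k_j(t_0)$ for all $j\notin I$. This is possible because $z^j_j-\alpha<z_j\le\varphi_j(t_0)$.

Let $J$ be the closed interval with ends $t_0$ and $s$. By (8), all points of $J$ satisfy (9). Consider
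$$P:=\{s'\in J\mid L^k_{s'}(t_0)_j=\varphi^k_j(t_0)\text{ for all } j\notin I\}.$$
This set is closed and contains $t_0$. By (9) and the choice of $k$, its points are good. Each of them therefore has a neighbourhood of good points. On that neighbourhood $(\varphi^k_j)''=0$ for all $j\notin I$, by Step 1 and (5). By (8), $P$ is then open in $J$. Hence $P=J$, and $s$ is good. □

We deduce that at each point the limit curve can be improved in at most one coordinate.

**Lemma 4.3** *No set with two or three elements is slack.*

*Proof* Suppose that $\{1,2,3\}$ is slack. Then there are $c\in\,]0,1]$ and a nondegenerate compact interval in $]0,1[$ on which $\rho(s,\varphi^k(s))\ge c$ for all large $k$. On this interval, (4) and (5) give
$$\sum_i(\varphi^k_i)''\ge\varepsilon_k^{-2}(c-\varepsilon_k).$$
This contradicts the boundedness of the integrals of $(\varphi^k_i)''$.

Next suppose that a two-element set, say $I=\{1,2\}$, is slack. Choose $t_0\in\,]0,1[$ and $\eta>0$ with $z:=\varphi(t_0)-2\eta e^I\in E_{t_0}$. We have $z_3=b_3(t_0)$, since otherwise moving $z$ slightly towards a point with smaller third coordinate would make $\{1,2,3\}$ slack. By (6),
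$$z_3\le\varphi^k_3(t_0)-\varepsilon_k.\tag{12}$$

The derivatives of $\varphi^k$ are locally uniformly bounded. So there is an interval $J=[t_0,t_0+2r]\subset\,]0,1[$, with $r>0$, such that for all large $k$ and all $s\in J$,
$$\|\varphi^k(s)-\varphi(t_0)\|\le\eta/4,\qquad\|L^k_s(t_0)-\varphi(t_0)\|\le\eta.$$
Lemma 4.2 gives $\theta_3(L^k_s)=0$ on $J$ for large $k$. In particular, $\varphi^k_3$ is affine on $J$.

Let $s\in[t_0,t_0+r]$ and write $s=\tau t_0+(1-\tau)(t_0+2r)$, where $\tau\ge1/2$. The point
$$y:=\tau z+(1-\tau)\varphi^k(t_0+2r)$$
belongs to $E_s$. By (12) and the preceding estimates,
$$y_3\le\varphi^k_3(s)-\varepsilon_k/2,\qquad y_i\le\varphi_i(t_0)-3\eta/4\le\varphi^k_i(s)-\eta/2\quad(i=1,2).$$
Once $\varepsilon_k\le\eta/3$, it follows that
$$\rho(s,\varphi^k(s))\ge\varepsilon_k/2,\qquad\varphi^k_i(s)-b_i(s)-\varepsilon_k\ge\varepsilon_k/2\quad(i=1,2).$$
Thus $L^k_s\in\mathcal L$, and by (4) one of $\theta_1(L^k_s)$ and $\theta_2(L^k_s)$ equals $1$. Now (5) gives $(\varphi^k_1)''+(\varphi^k_2)''\ge1/(2\varepsilon_k)$ on $[t_0,t_0+r]$, which is again impossible. □

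*Proof of Theorem 4.1* Fix $t\in\,]0,1[$. The set $E_t\cap(\varphi(t)-C)$ is compact and convex, and it contains $\varphi(t)$. By Lemma 4.3, none of its points differs from $\varphi(t)$ in two coordinates. It is therefore a segment parallel to a coordinate axis, possibly a single point. Let $\psi(t)$ be its least element. By (3),
$$\psi(t)\in\operatorname{Min}E_t=\operatorname{Min}F(t).$$

We show that $\psi_3$ is convex on $]0,1[$; the other components are treated in the same way. If it is not, there are $0<t_0<t<t_1<1$, a number $\eta>0$ and an affine real function $h$ such that
$$h(t_0)=\psi_3(t_0)+\eta,\qquad h(t_1)=\psi_3(t_1)+\eta,\qquad h(t)<\psi_3(t).$$
Let $]s_0,s_1[$ be the connected component containing $t$ of the set $\{s\in\,]t_0,t_1[\ \mid\varphi_3(s)>h(s)\}$. For $m=0,1$, either $s_m=t_m$ or $\varphi_3(s_m)=h(s_m)$. In both cases
$$\psi_3(s_m)\le h(s_m).\tag{13}$$

Let $J\subset\,]s_0,s_1[$ be a compact interval. For large $k$ and all $s\in J$ we have $L^k_s(s)_3=\varphi^k_3(s)>h(s)$. Since $L^k_s$ and $h$ are affine, it follows that
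$$L^k_s(t_m)_3>h(t_m)=\psi_3(t_m)+\eta\quad\text{for } m=0\text{ or } m=1.$$
By Lemma 4.3, we may apply Lemma 4.2 with $I=\{3\}$ to each of the two pairs $(t_m,\psi(t_m))$. Together with (5), it gives $(\varphi^k_1)''=(\varphi^k_2)''=0$ on $J$ for all large $k$. Hence $\varphi_1$ and $\varphi_2$ are affine on $[s_0,s_1]$.

Write $t=(1-\tau)s_0+\tau s_1$ and put $y:=(1-\tau)\psi(s_0)+\tau\psi(s_1)\in E_t$. Then $y_1\le\varphi_1(t)$ and $y_2\le\varphi_2(t)$, while (13) gives
$$y_3\le h(t)<\psi_3(t)\le\varphi_3(t).$$
This contradicts the definition of $\psi(t)$ as the least element of $E_t\cap(\varphi(t)-C)$.

Finally, set $\psi(0):=v$ and $\psi(1):=v'$. By (7), $\limsup_{t\to0}\psi_i(t)\le v_i$ and $\limsup_{t\to1}\psi_i(t)\le v'_i$. So each $\psi_i$ is convex on $[0,1]$. □

The restriction $n\le3$ is sharp, even for maps with compact graph and even if the end values are left free.

*Example 4.1* On the compact convex set
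$$D:=\{(t,u,z)\mid 0\le t\le3,\ \ u\ge0,\ \ z\ge\max\{0,3t-6\},\ \ u+z\le t\}$$
consider the continuous, componentwise convex function
$$f(t,u,z):=\Big(-u,\ \ z,\ \ \max\{0,\,2t-1-z\},\ \ \max\Big\{\frac{u^2}{t+z},\,t-2\Big\}\Big),$$
where the quotient is $0$ at the origin. The map $F(t):=\{f(t,u,z)\mid(t,u,z)\in D\}$ is $\mathbb R^4_+$-convex on $[0,3]$, with nonempty values and compact graph.

Suppose that $\psi(t)=f(t,u(t),z(t))$ is a componentwise convex selection. Then $u$ is concave, $z$ is convex, $u(0)=z(0)=0$ and $z(3)=3$.

We claim that $u\equiv0$. Otherwise $u>0$ on $]0,3[$, by concavity. For $0<t\le2$ we have
$$\frac{\psi_4(t)}t=\frac{(u(t)/t)^2}{1+z(t)/t}.$$
The left-hand side is nondecreasing, because $\psi_4$ is convex and $\psi_4(0)=0$. On the right, $u(t)/t$ is positive and nonincreasing, while $z(t)/t$ is nondecreasing. So $z(t)/t$ is constant on $]0,2]$.

On $[1,3]$ the convex functions $z$ and $\psi_3$ have the affine sum $2t-1$, so $z$ is affine there as well. Hence $z(t)=t$ on $[0,3]$. The constraint $u+z\le t$ now gives $u\equiv0$, a contradiction. This proves the claim.

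If $\psi(1/2)=(0,z(1/2),0,0)$ is efficient, then $z(1/2)=0$, and convexity gives $z(5/2)\le12/5$. At $t=5/2$ we may then replace $u=0$ by $u=1/10$. This lowers the first component of $f$ and leaves the other three unchanged. Thus $\psi(1/2)$ and $\psi(5/2)$ cannot both be efficient.

Theorem 4.1 and Example 4.1 also decide when compactness of the values can be weakened in Theorem 2.1 to boundedness together with closedness of $F(t)+\mathbb R^n_+$.

**Corollary 4.1** *For $n\ge1$ the following are equivalent:*

1° *$n\le3$.*

2° *Every $\mathbb R^n_+$-convex map $F:[0,1]\to2^{\mathbb R^n}$ with nonempty compact values has a componentwise convex selection $\psi$ with $\psi(t)\in\operatorname{Min}F(t)$ for all $t\in[0,1]$.*

3° *Every $\mathbb R^n_+$-convex map $F:[0,1]\to2^{\mathbb R^n}$ with nonempty bounded values and closed sets $F(t)+\mathbb R^n_+$ has a componentwise convex selection.*

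*Proof* Theorem 4.1, applied with efficient end values, gives 1° ⟹ 2°. Example 4.1, rescaled and completed by zero coordinates, gives the converse. If $F$ is as in 3°, then $\operatorname{cl}F(t)+C=F(t)+C$ and $\operatorname{Min}\operatorname{cl}F(t)\subset F(t)$, so 2° implies 3°. If $F$ is as in 2°, then 3° applies to $t\mapsto\operatorname{Min}F(t)$. □

We close with two applications to convex multicriteria problems.

**Corollary 4.2** *Let $D\subset[0,1]\times\mathbb R^m$ be compact and convex, with nonempty sections $D_t$ for all $t\in[0,1]$. Let $f:D\to\mathbb R^n$ be continuous and componentwise convex. If $n\le3$, one can choose for each $t$ an efficient solution $x(t)$ of the problem*
$$\text{Minimize } f(t,x)\quad\text{subject to } x\in D_t$$
*so that all functions $t\mapsto f_i(t,x(t))$ are convex. For every $n\ge4$ there are such problems for which this is impossible.*

*Proof* Apply Corollary 4.1 to $F(t):=\{f(t,x)\mid x\in D_t\}$. The last assertion follows from Example 4.1. □

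**Corollary 4.3** *Any two efficient points of a compact convex set $K\subset\mathbb R^n$ are joined by a continuous path in $\operatorname{cl}\operatorname{Min}K$ with convex coordinate functions. If $n\le3$, the path can be chosen in $\operatorname{Min}K$.*

*Proof* Apply Corollary 2.1 to the constant map with value $\operatorname{cl}\operatorname{Min}K$ or, when $n\le3$, Theorem 4.1 to the constant map with value $K$. The resulting convex function $\psi$ is continuous on $]0,1[$. Its limit at $0$ exists, belongs to $K$ and lies below the efficient point $\psi(0)$, so it equals $\psi(0)$. The same holds at $1$. □

## References

Aliprantis, C.D., Tourky, R.: Cones and Duality. American Mathematical Society, Providence (2007)

Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Contributions to the Theory of Games, vol. 2, pp. 87–91. Princeton University Press, Princeton (1953)

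Borwein, J.M.: Multivalued convexity and optimization: a unified approach to inequality and equality constraints. Math. Program. **13**, 183–199 (1977)

Göpfert, A., Riahi, H., Tammer, C., Zălinescu, C.: Variational Methods in Partially Ordered Spaces. Springer, New York (2003)

Kuroiwa, D.: Convexity for set-valued maps. Appl. Math. Lett. **9**, 97–101 (1996)

Motyl, J.: Carathéodory convex selections of set-valued functions in Banach lattices. Topol. Methods Nonlinear Anal. **43**, 1–10 (2014)

Myerson, R.B.: Utilitarianism, egalitarianism, and the timing effect in social choice problems. Econometrica **49**, 883–897 (1981)

Popovici, N.: Explicitly quasiconvex set-valued optimization. J. Glob. Optim. **38**, 103–118 (2007)

Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

Smajdor, A., Smajdor, W.: Affine selections of convex set-valued functions. Aequationes Math. **51**, 12–20 (1996)

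Wąsowicz, S.: On affine selections of set-valued functions. J. Appl. Anal. **1**, 173–179 (1995)

Wąsowicz, S.: Local affine selections of convex multifunctions. arXiv:1611.02584 (2016)
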